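# A SHORT PROOF FOR THE IDEAL AND DEGREE OF THE CENTRAL CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear program with a bounded, strictly feasible polytope and generic right hand side and cost vector, the prime ideal of the central path is generated by the linear constraints and by circuit polynomials. Its degree counts the bounded regions of a hyperplane arrangement. We give a short proof of this theorem of De Loera, Sturmfels and Vinzant, including the Gröbner basis theorem of Proudfoot and Speyer on which it rests. The Gröbner basis comes from a pole of highest order, the count of regions from maximizing a norm, and primality from a power series at the optimal vertex.

## 1. Introduction

Let $A$ be a real $d\times n$ matrix of rank $d<n$. Our starting point is the linear program

$$\text{Maximize } \mathbf c^T\mathbf x \ \text{ over } \ P=\{\mathbf x\in\mathbb R^n : A\mathbf x=\mathbf b,\ \mathbf x\ge 0\}. \tag{1}$$

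Throughout, $P$ is bounded and contains a positive vector. For $\mu>0$, let $\mathbf x^*(\mu)$ be the maximizer of $\mathbf c^T\mathbf x+\mu\sum_i\log x_i$ on $P$. These points form the *central path*, and their Zariski closure $\Gamma\subseteq\mathbb C^n$ is the *central curve*. By strict concavity and Lagrange multipliers, a positive vector $\mathbf x$ equals $\mathbf x^*(\mu)$ exactly when there are real vectors $\mathbf y,\mathbf s$ with

$$A\mathbf x=\mathbf b,\qquad \mathbf s=A^T\mathbf y-\mathbf c,\qquad x_1s_1=\dots=x_ns_n=\mu. \tag{2}$$

We also assume throughout that $\mathbf b$ and $\mathbf c$ are *generic*: their $d+n$ coordinates are algebraically independent over the field $\mathbb Q(A)$ generated by the entries of $A$. This excludes a set of measure zero. The matrix $A$ need not be generic.

Bayer and Lagarias [2, §11] asked for the equations of $\Gamma$. The answer appears in the notes of De Loera and Sturmfels [6, Theorem 4 and Corollary 5] and in their paper with Vinzant [7]. The curve is a linear section of a variety called the central sheet. Circuit polynomials form a universal Gröbner basis for the ideal of the sheet, and together with $A\mathbf x-\mathbf b$ they generate the prime ideal of $\Gamma$. The sheet and the curve have the same degree, which counts bounded regions and is at most $\binom{n-1}{d}$. We reprove all of these statements.

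Both [6] and [7] quote the Gröbner basis from Proudfoot and Speyer [13]. That proof uses a flat degeneration to show that the degree obeys the Tutte recursion, and then compares the result with the degree of a Stanley–Reisner ring. Scholten and Vinzant [15] extend this method. Huang and Larson [12] point out that the theorem also follows from their general criterion on closures in $(\mathbb P^1)^n$. Another route, taken by Schenck and Tohăneanu [14], uses Terao's formula for the Hilbert series [16]. Berget [3] derives that formula from exact sequences for products of linear forms. To reach the curve, [7] then uses Zaslavsky's count of bounded regions [17]. Primality is attributed to Bertini's Theorem in [6] and to genericity in [7].

The main simplification here is that neither a degree nor a Hilbert series has to be known in advance. One short induction shows that the expected standard monomials are linearly independent, and both the Gröbner basis and the degree follow. A direct bijection replaces Zaslavsky's theorem, and a comparison of Taylor coefficients replaces Bertini's. No degenerations, primary decompositions, exact sequences or Tutte polynomials occur. Beyond the basics of polynomial ideals and linear programming, we use the implicit function theorem and *Bézout's inequality* [11, Theorem 1] in this form: if $V\subseteq\mathbb C^n$ is an irreducible variety and $\Lambda$ is an affine subspace, then the degrees of the irreducible components of $V\cap\Lambda$ sum to at most $\deg V$.

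The individual ideas have precedents. Lemma 1 is a deletion–restriction argument. Its closest relatives are [3, Lemma 6.2] and the residues of Brion and Vergne [4], and its combinatorial step is the recursion for broken circuit complexes in [5] and [15, Theorem 3.2]. Counting regions by their optimal vertices, as in Lemma 2, goes back to Greene and Zaslavsky [9]. Related bijections between regions and bases appear in [1, 8]. Analyticity of the central path at $\mu=0$ is known even for degenerate programs [10]. We use it as a concrete form of the principle that an irreducible variety with a smooth rational point stays irreducible over larger fields. The final chain of inequalities (7) is taken from [7, Lemma 11].

Section 2 illustrates the count on an example. Section 3 treats the sheet, and Section 4 treats the curve.

## 2. Five Segments in a Transportation Problem

The running example of [6] concerns non-negative $2\times3$ matrices with prescribed row and column sums. After one redundant constraint is removed, we have $n=6$ and $d=4$. The kernel of $A$ meets $\mathbf c^\perp$ in a line, spanned by a vector $\mathbf v$ with no zero coordinate. The central sheet is the hypersurface defined by the quintic

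$$x_1x_2x_3x_4x_5x_6\cdot\Big(\frac{v_1}{x_1}+\dots+\frac{v_6}{x_6}\Big).$$

If $x_1$ is the smallest variable, then the leading monomial is $x_2x_3x_4x_5x_6$. The maximal supports of standard monomials are therefore the five $5$-element subsets of $\{1,\dots,6\}$ that contain $1$.

The same five sets can be seen geometrically. A general level set $\{A\mathbf x=\mathbf b,\ \mathbf c^T\mathbf x=c_0\}$ is a line, on which the equations $x_i=0$ mark six points and five bounded segments. Send each segment to the endpoint where $|x_1|$ is larger. Every marked point except the one with $x_1=0$ is chosen exactly once, and the supports of the chosen points are our five sets. In higher dimensions we shall break ties by $|x_2|$, then by $|x_3|$, and so on.

## 3. The Equations of the Central Sheet

Let $M$ be the matrix $A$ with the extra row $\mathbf c^T$. It has rank $d+1$ and no zero column. We view its columns as linear forms $\ell_1,\dots,\ell_n$ in $\mathbf u\in\mathbb C^{d+1}$, and we write $1/\ell=(1/\ell_1,\dots,1/\ell_n)$. The *central sheet* $\mathcal L^{-1}\subseteq\mathbb C^n$ is the Zariski closure of the image of $1/\ell$. This map is injective where it is defined, so the sheet has dimension $d+1$. Its ideal is the homogeneous prime ideal

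$$J=\{f\in\mathbb C[\mathbf x] : f(1/\ell)=0 \text{ in } \mathbb C(\mathbf u)\}.$$

The words *independent* and *basis*, applied to subsets of $[n]=\{1,\dots,n\}$, refer to the forms $\ell_i$. A *circuit* is a minimal dependent set $C$. It supports a relation $\sum_{i\in C}v_i\ell_i=0$, unique up to scaling, with all $v_i\neq0$. Dividing this relation by $\prod_{i\in C}\ell_i$ shows that $J$ contains the *circuit polynomial*

$$f_C=\sum_{i\in C}v_i\prod_{j\in C\setminus\{i\}}x_j. \tag{3}$$

Call a set $S\subseteq[n]$ *unbroken* if

$$\ell_i\notin\operatorname{span}\{\ell_j : j\in S,\ j>i\}\qquad\text{for all } i\in[n]. \tag{4}$$

Unbroken sets are independent. If (4) fails at $i$, then a minimal subset of $\{j\in S: j>i\}$ spanning $\ell_i$ forms a circuit $C$ together with $i$. In that case $S$ contains the *broken circuit* $C\setminus\{\min C\}$. A monomial is called *unbroken* if its support is unbroken.

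**Lemma 1.** *Let $\ell_1,\dots,\ell_n$ be any non-zero linear forms on a finite-dimensional complex vector space. If $f\ne0$ is a linear combination of unbroken monomials, then $f(1/\ell)\neq0$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $f=f_0+x_nf_1+\dots+x_n^ef_e$, where $f_t\in\mathbb C[x_1,\dots,x_{n-1}]$ and $f_e\neq0$. If $e=0$, apply the induction hypothesis to $\ell_1,\dots,\ell_{n-1}$.

Suppose $e>0$, and let $\bar\ell_i$ be the restriction of $\ell_i$ to the hyperplane $H=\ker\ell_n$. If $T$ is the support of a monomial of $f_e$, then $T\cup\{n\}$ is unbroken. Hence

$$\bar\ell_i\notin\operatorname{span}\{\bar\ell_j : j\in T,\ j>i\}\qquad\text{for all } i<n.$$

So $\bar\ell_1,\dots,\bar\ell_{n-1}$ are non-zero, and the monomials of $f_e$ are unbroken with respect to them. We may therefore restrict the rational function

$$\ell_n^e\,f(1/\ell)=\sum_{t=0}^e\ell_n^{\,e-t}f_t(1/\ell_1,\dots,1/\ell_{n-1})$$

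to $H$. The result is $f_e(1/\bar\ell)$, which is non-zero by induction. ☐

We next count the unbroken bases. Consider the countable fields $k=\mathbb Q(A,\mathbf c)$ and $K=k(\mathbf b)$. Fix a real number $c_0$ that is transcendental over $K$, and put

$$E=\{\mathbf x\in\mathbb R^n : A\mathbf x=\mathbf b,\ \mathbf c^T\mathbf x=c_0\}.$$

A *region* is the closure of a connected component of $E\setminus\{x_1\cdots x_n=0\}$. As in [6], let $\beta(A)$ denote the number of bounded regions. This number is called the beta-invariant in [6]. In standard terminology, and in [7], it is the Möbius number of the matroid of $M$.

**Lemma 2.** *The number of unbroken bases equals $\beta(A)$.*

*Proof.* For small $\varepsilon>0$, consider the norm $\|\mathbf x\|=\sum_i\varepsilon^i|x_i|$. It is linear on each region, so on a bounded region it is maximized at a vertex. We show that this vertex is unique, and that taking its support is a bijection from bounded regions to unbroken bases.

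By genericity, $(\mathbf b,c_0)$ is not in the span of any $d$ columns of $M$. Hence the support of each vertex is a basis, and each basis $S$ is the support of exactly one point $\mathbf p\in E$. For $j\notin S$ write $\ell_j=\sum_{i\in S}w_{ij}\ell_i$. The $x_j$ with $j\notin S$ are affine coordinates on $E$, and $x_i=p_i-\sum_{j\notin S}w_{ij}x_j$ for $i\in S$. The regions containing $\mathbf p$ correspond to the choices of signs $\sigma_j=\pm1$ for these coordinates. On the region with signs $\sigma$ we have

$$\|\mathbf x\|=\|\mathbf p\|+\sum_{j\notin S}(\varepsilon^j-\sigma_j\gamma_j)\,|x_j|,\qquad\text{where}\quad\gamma_j=\sum_{i\in S}\operatorname{sign}(p_i)\,w_{ij}\,\varepsilon^i. \tag{5}$$

Take $\varepsilon$ so small that, for all $S$ and $j\notin S$, we have $|\gamma_j|>\varepsilon^j$ if $w_{ij}\neq0$ for some $i<j$, and $|\gamma_j|<\varepsilon^j$ otherwise. By (4), the first case holds for all $j\notin S$ exactly when $S$ is unbroken.

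No coefficient $\varepsilon^j-\sigma_j\gamma_j$ in (5) is zero. So $\mathbf p$ maximizes the norm on the region if and only if all these coefficients are negative. It is then the only maximizer, and the region is bounded. This happens for exactly one $\sigma$ if $S$ is unbroken, namely $\sigma_j=\operatorname{sign}(\gamma_j)$, and for no $\sigma$ otherwise. ☐

**Theorem 3.** *The circuit polynomials (3) form a universal Gröbner basis of $J$. For generic $\mathbf b$ and $\mathbf c$, the central sheet has degree $\beta(A)\le\binom{n-1}{d}$, with equality if all $d\times d$ minors of $A$ are non-zero.*

*Proof.* Given a term order, relabel the variables so that $x_1\prec\dots\prec x_n$. The leading monomial of $f_C$ is then the product of the variables in $C\setminus\{\min C\}$. Divide any $f\in J$ by the circuit polynomials. The remainder lies in $J$ and involves only unbroken monomials, so it is zero by Lemma 1. Thus the $f_C$ form a Gröbner basis, and the unbroken monomials form a vector space basis of $\mathbb C[\mathbf x]/J$.

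Counting these monomials by their support gives, in degree $m\geq1$,

$$\dim\,(\mathbb C[\mathbf x]/J)_m=\sum_{S\neq\emptyset\text{ unbroken}}\binom{m-1}{|S|-1}=\beta(A)\,\frac{m^d}{d!}+O(m^{d-1}),$$

where the second equality is Lemma 2. Hence $\deg\mathcal L^{-1}=\beta(A)$.

Condition (4) for $i=1$ forces every unbroken basis to contain $1$, so there are at most $\binom{n-1}{d}$ of them. If no maximal minor of $A$ vanishes, then no maximal minor of $M$ vanishes, because $\mathbf c$ is generic. In that case every $(d+1)$-set containing $1$ satisfies (4). ☐

## 4. The Equations of the Central Curve

Let $I\subseteq\mathbb C[\mathbf x]$ be the ideal generated by the $d$ entries of $A\mathbf x-\mathbf b$. The equations (2) give

$$\mathbf x^*(\mu)=1/\ell(\mathbf u)\qquad\text{for}\quad\mathbf u=(\mathbf y/\mu,\,-1/\mu), \tag{6}$$

so $I+J$ vanishes on the central path. For polynomials with coefficients in $K$, the converse can be tested at a single point.

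**Lemma 4.** *Let $\mu>0$ be transcendental over $K$, and let $\mathbf q=\mathbf x^*(\mu)$. Then $K(\mathbf q)$ has transcendence degree $1$ over $K$, and every $f\in K[\mathbf x]$ with $f(\mathbf q)=0$ lies in $I+J$.*

*Proof.* Take $\mathbf u$ as in (6). Since $M$ has rank $d+1$ and entries in $k$, we have $k(\mathbf u)=k(\mathbf q)$. This field contains $\mu$ and the coordinates of $\mathbf b=A\mathbf q$, which are $d+1$ algebraically independent elements over $k$. Hence $u_1,\dots,u_{d+1}$ are algebraically independent over $k$, and $K(\mathbf q)=k(\mathbf u)$ has transcendence degree $1$ over $K$.

After clearing denominators, $f=F(\mathbf b,\mathbf x)$ for a polynomial $F$ over $k$. Then $g=F(A\mathbf x,\mathbf x)\in k[\mathbf x]$ is congruent to $f$ modulo $I$, so $g(\mathbf q)=0$. The rational function $g(1/\ell)$ has coefficients in $k$ and vanishes at $\mathbf u$, so it is identically zero. This says that $g\in J$. ☐

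The next lemma lets us pass from $K$ to $\mathbb C$.

**Lemma 5.** *For small $\mu>0$, the coordinates of $\mathbf x^*(\mu)$ are given by convergent power series in $\mu$ with coefficients in $K$.*

*Proof.* Let $B\subseteq[n]$ index an optimal basis of columns of $A$ for (1), in the sense of the simplex method. Put $z_i=s_i$ for $i\in B$ and $z_i=x_i$ for $i\notin B$. These are affine coordinates on the space of solutions to the linear equations in (2). On that space $x_is_i=z_i\lambda_i(\mathbf z)$, where the other factor $\lambda_i$ is an affine function with coefficients in $K$.

The numbers $\lambda_i(0)$ are the values of the basic variables and of the non-basic dual slacks, so they are non-negative by optimality. Each is a non-zero linear form over $\mathbb Q(A)$ evaluated at $\mathbf b$ or at $\mathbf c$, so genericity gives $\lambda_i(0)>0$. Near $\mathbf z=0$, the system (2) thus reads

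$$z_i=\mu/\lambda_i(\mathbf z)\qquad\text{for } i=1,\dots,n.$$

The implicit function theorem gives an analytic solution with $\mathbf z(0)=0$. The displayed equations express each Taylor coefficient as a polynomial over $K$ in those of lower order, so all coefficients lie in $K$. For small $\mu>0$, all $\lambda_i(\mathbf z)$ and $z_i$ are positive. The corresponding $\mathbf x$ is then positive, so it equals $\mathbf x^*(\mu)$. ☐

**Theorem 6.** *Suppose that $P$ is bounded and contains a positive vector, and that $\mathbf b$ and $\mathbf c$ are generic. The ideal of all polynomials vanishing on the central path is prime, and it is generated by the circuit polynomials (3) and the entries of $A\mathbf x-\mathbf b$. Its variety $\Gamma$ is a curve of degree $\beta(A)\le\binom{n-1}{d}$.*

*Proof.* Let $Q$ be the kernel of the map $\mathbb C[\mathbf x]\to\mathbb C[[\mu]]$ that substitutes the series of Lemma 5. This is a prime ideal. It contains the ideal of the central path, which contains $I+J$. The first assertion therefore follows from Theorem 3 once we show that $Q\subseteq I+J$.

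Write $f\in Q$ as $\sum_t\omega_tf_t$, where $f_t\in K[\mathbf x]$ and the $\omega_t\in\mathbb C$ are linearly independent over $K$. The series have coefficients in $K$, so comparing the coefficients of each power of $\mu$ gives $f_t\in Q$ for all $t$. Thus $f_t$ vanishes at $\mathbf x^*(\mu)$ for all small $\mu>0$, including some that are transcendental over $K$. Lemma 4 gives $f_t\in I+J$, as required.

It follows that $\Gamma=\mathcal L^{-1}\cap\{A\mathbf x=\mathbf b\}$ is irreducible. Its ideal is generated by the polynomials over $K$ that vanish at the point $\mathbf q$ of Lemma 4, so $\dim\Gamma=1$. The limit of $\mathbf x^*(\mu)$ as $\mu\to0$ lies in $\Gamma\cap K^n$, while $c_0\notin K$. Hence $\Gamma$ is not contained in the hyperplane $\{\mathbf c^T\mathbf x=c_0\}$ and meets it in finitely many points.

On each bounded region of $E$, the function $\sum_i\log|x_i|$ attains its maximum at a point with no zero coordinate. There its gradient $(1/x_1,\dots,1/x_n)$ lies in the row space of $M$, so the point lies on $\Gamma$. Different regions give different points. Two applications of Bézout's inequality, followed by Theorem 3, now yield

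$$\beta(A)\ \le\ \#\big(\Gamma\cap\{\mathbf c^T\mathbf x=c_0\}\big)\ \le\ \deg\Gamma\ \le\ \deg\mathcal L^{-1}\ =\ \beta(A). \tag{7}$$

Hence $\deg\Gamma=\beta(A)$. ☐

All the generators can be chosen with coefficients in $K$. Theorems 3 and 6 therefore hold over any field $K'$ between $K$ and $\mathbb C$: to express a polynomial over $K'$ in terms of the generators, apply a $K'$-linear projection $\mathbb C\to K'$ to the coefficients of such an expression over $\mathbb C$. This covers $\mathbb R$, and also the rational function field $K=\mathbb Q(A)(\mathbf b,\mathbf c)$ over which the results are stated in [6, 7].

## References

[1] S. Backman, F. Santos and C. H. Yuen: Topological bijections for oriented matroids, *Sém. Lothar. Combin.* **82B** (2019), Article 39.

[2] D. Bayer and J. Lagarias: The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories, *Trans. Amer. Math. Soc.* **314** (1989) 527–581.

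[3] A. Berget: Products of linear forms and Tutte polynomials, *European J. Combin.* **31** (2010) 1924–1935; arXiv:0906.4774.

[4] M. Brion and M. Vergne: Arrangement of hyperplanes. I. Rational functions and Jeffrey–Kirwan residue, *Ann. Sci. École Norm. Sup.* **32** (1999) 715–741.

[5] T. Brylawski: The broken-circuit complex, *Trans. Amer. Math. Soc.* **234** (1977) 417–433.

[6] J. De Loera and B. Sturmfels: *The central path in linear programming*, working notes.

[7] J. De Loera, B. Sturmfels and C. Vinzant: The central curve in linear programming, *Found. Comput. Math.* **12** (2012) 509–540; arXiv:1012.3978.

[8] E. Gioan and M. Las Vergnas: The active bijection 2.b. Decomposition of activities for oriented matroids, and general definitions of the active bijection, arXiv:1807.06578.

[9] C. Greene and T. Zaslavsky: On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs, *Trans. Amer. Math. Soc.* **280** (1983) 97–126.

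[10] M. Halická: Analytical properties of the central path at boundary point in linear programming, *Math. Program.* **84** (1999) 335–355.

[11] J. Heintz: Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* **24** (1983) 239–277.

[12] D. Huang and M. Larson: Fine multidegrees, universal Gröbner bases, and matrix Schubert varieties, arXiv:2410.02135.

[13] N. Proudfoot and D. Speyer: A broken circuit ring, *Beiträge Algebra Geom.* **47** (2006) 161–166.

[14] H. Schenck and Ş. Tohăneanu: The Orlik–Terao algebra and 2-formality, *Math. Res. Lett.* **16** (2009) 171–182.

[15] G. Scholten and C. Vinzant: Semi-inverted linear spaces and an analogue of the broken circuit complex, *Algebraic Combinatorics* **2** (2019) 645–661.

[16] H. Terao: Algebras generated by reciprocals of linear forms, *J. Algebra* **250** (2002) 549–558.

[17] T. Zaslavsky: Facing up to arrangements: face-count formulas for partitions of space by hyperplanes, *Mem. Amer. Math. Soc.* **1** (1975), no. 154.
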